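# The Size of Linear Programs for Routing and Link Scheduling

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Hajek and Sasaki showed that one inequality per station decides whether loop-free multihop traffic can be scheduled in a spread spectrum radio network, provided that all links have the same rate and both ends of every session have a single neighbor. We ask how far this extends. Suppose that access links are faster by any fixed factor, or that one end of each session is unrestricted. Then, for a network with $n$ fully connected relays, every linear program that decides the same question and treats the relays symmetrically needs $2^{\Omega(n)}$ inequalities. Without symmetry, polynomial size remains possible. Suppose that rates differ by at most a fixed factor $\kappa$, and that each session has an end which has a single neighbor or is one of $k$ gateways. Then $2^k|N|^{O(\kappa)}$ inequalities suffice for any network with $|N|$ stations, and they also suffice to describe its capacity region exactly. In the worst case, both exponents are optimal up to constant factors.**

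## I. Introduction

In the radio network model of Hajek and Sasaki [9], a station takes part in one conversation at a time. The link demands that can be met in unit time therefore form the matching polytope of the network. This polytope has a constraint for each odd set of stations, and for that reason [9] solves the joint routing and scheduling problem by the ellipsoid method.

One case is much simpler. Suppose that all links have the same rate and that all traffic begins and ends at stations with a single neighbor. Then the odd-set constraints are redundant for every loop-free routing [9, Proposition 3], and a linear program of polynomial size solves the joint problem. We study how large a linear program must be when these hypotheses are weakened. Auxiliary variables are allowed.

For arbitrary link demands the answer is known. Yannakakis [18] proved that symmetric programs for the matching polytope have exponential size, and Rothvoss [14] removed the symmetry requirement. Sinha [17] determined the size needed for approximations. Small exact programs are known for perfect matchings in graphs on a fixed surface [6]. In multihop networks one can drop the odd-set constraints at the cost of a factor $3/2$ [13]. None of these results gives a small exact program for routed traffic in a general graph beyond the case treated in [9].

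The model is described in Section II. In Section III we show that, for symmetric programs, neither hypothesis of [9] can be relaxed: the size jumps from linear to exponential. We also derive lower bounds for arbitrary programs from [14] and [17]. In Section IV we meet the latter bounds, up to constant factors in the exponents, by an asymmetric construction. In particular, a network with a bounded ratio of rates, whose traffic all goes to or from $O(\log |N|)$ gateways, has an exact program of polynomial size. Section V gives a consequence for the matching polytope itself and notes the limits of the results.

## II. Tests for Schedulability

### A. Routed Demand Vectors

A *network* consists of a graph $(N,E)$, a rate $C_{uv}\in[1,\kappa]$ for each direction of each link, and a set of *sessions*, which are ordered pairs of distinct nodes. A node with at most one neighbor is a *terminal*. The other nodes are *relays*. We write $V$ for the set of relays and $n=|V|$. A set $\Gamma\subseteq V$ is a set of *gateways* if every session has at least one end that is a terminal or lies in $\Gamma$. Assumption A of [9] requires both ends of every session to be terminals.

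A *route* is a simple path from the source of a session to its destination. Traffic $\rho\geq0$ on a route adds $\rho/C_{uv}$ to the demand of each link that the route traverses from $u$ to $v$. A vector $f\in R^E$ is *routed* if it is a sum of such contributions.

Let $\tau(f)$ be the least total duration of a schedule of matchings that keeps each link $e$ active for time $f_e$. The *capacity region* is the set of session demands that can be split among routes so that $\tau(f)\le1$.

Let $d(f,v)$ be the total demand on the links at $v$. Let $f(A:B)$ be the total demand on the links between disjoint sets $A$ and $B$, and let $L(U)$ be the set of links inside $U$. Define

$$b(f,U)=|U|-2\sum_{e\in L(U)}f_e=f(U:N-U)+\sum_{v\in U}\bigl(1-d(f,v)\bigr).\tag{2.1}$$

By Edmonds' theorem [4], a vector $f\ge0$ has $\tau(f)\le1$ if and only if

$$d(f,v)\le1\ \text{ for all }v\in N,\qquad b(f,U)\ge1\ \text{ for all odd }U\subseteq V.\tag{2.2}$$

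Odd sets containing a terminal can be omitted by an argument from [9]. Delete the terminal from such a set, together with its neighbor if present and any other member if not. This does not increase $b(f,U)$, and singletons have $b(f,U)=1$.

### B. Linear Programs

A *program of size $s$* is a system of linear equations in $f$ and a vector $y\in R^s$, together with the inequalities $y\ge0$. It *accepts* $f$ if some $y$ completes $f$ to a solution. Any system with $s$ inequalities, and any number of equations and auxiliary variables, takes this form when $y$ is its vector of slacks. Programs accepting session demands are defined in the same way.

A program is a *test* for a network if it accepts a routed vector $f$ exactly when $\tau(f)\le1$. Its behavior on other vectors is unrestricted. The proof of [9, Proposition 3] shows that, under Assumption A with equal rates, the inequalities $d(f,v)\le1$ form a test.

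We will use two networks on the same graph. It has $n$ pairwise adjacent relays, each joined by an *access link* to a terminal of its own.

- In $H(n,\kappa)$, the access links have rate $\kappa$ and the other links have rate one. The sessions are all ordered pairs of terminals. Thus Assumption A holds, but the rates are unequal.
- In $H'(n)$, all rates are one, and there is a session from every relay to every terminal. Thus only one end of each session is a terminal.

Neither network needs any gateways. A program for either network is *symmetric* if each permutation of the relays, carrying their terminals along, can be accompanied by a permutation of the coordinates of $y$ so that the solution set is preserved. This holds whenever relabeling the stations merely permutes the variables and constraints, as it does for the programs in [9].

*Example 1:* In $H(3,\kappa)$, put equal traffic on all routes that visit the three relays, scaled so that each relay has $d(f,v)=1$. Each access link has demand $1/(2\kappa+1)$, so $b(f,V)=3/(2\kappa+1)$. Hence the degree constraints cease to be a test as soon as $\kappa>1$. The vector obtained for $\kappa=2$ is also routed in $H'(3)$.

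## III. Lower Bounds

### A. Symmetric Tests

*Proposition 1:* Fix $\kappa>1$, and let $n$ be a sufficiently large multiple of four. Then

a) every symmetric test for $H(n,\kappa)$ has size at least $2^{(1-1/\kappa)n/2000}$;

b) every symmetric test for $H'(n)$ has size at least $2^{n/4000}$.

*Remark:* The bound of [18] does not apply here, because a test need only be correct on routed vectors. Such restrictions can matter. For example, small symmetric programs recognize the zero-one vectors of graphs that have a perfect matching [1].

We treat both parts together, taking $\kappa=2$ in part b). Put

$$m=\frac n2,\qquad \beta=\frac1{\kappa(m-2)+1},\qquad \gamma=\frac{1-1/\kappa}{2}.$$

Let $\mathcal A$ be the affine space of vectors in which every access link has demand $\beta$ and every relay has $d(f,v)=1$.

Given a path through $m-1$ relays, place demand one on its links and demand $1/\kappa$ on the access links at its ends. This vector is routed. In $H'(n)$ it is obtained by sending half a unit in each direction. If a combination of such vectors loads all the relays in some set equally, then at each of them the demands on relay links and on the access link are in the ratio $\kappa(m-2):1$. By scaling we obtain the following routed members of $\mathcal A$.

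1) Split the relays into two cycles of length $m$, and use all paths of $m-1$ consecutive relays equally. The resulting vector $x$ has demand $(1-\beta)/2$ on each cycle link. Since $m$ is even, its support is bipartite, so $\tau(x)=1$.

2) Let $\bar x$ be the average of $x$ over all permutations of the relays.

3) For a set $U$ of $m+1$ relays, use all paths inside $U$ equally and all paths inside $V-U$ equally. The resulting vector $z^U$ has $z^U(U:V-U)=0$.

A *$t$-conjunction* is the indicator function of the sets $U$ that have a prescribed intersection with a prescribed set of at most $t$ relays. The next lemma follows the method of Yannakakis [18]; see also [2].

*Lemma 1:* Suppose that $1\le t\le n/4$ and that there is a symmetric test of size $s<\binom nt$. Then, on the sets of $m+1$ relays, the function $x(U:V-U)-\gamma$ is a nonnegative combination of $t$-conjunctions.

*Proof:* The accepted set is convex and invariant under permutations, and it contains $x$ and $\bar x$. We first show that every accepted $f\in\mathcal A$ satisfies

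$$f(U:V-U)\ge\gamma\qquad\text{whenever }|U|=m+1.\tag{3.1}$$

Suppose otherwise. Average $f$ over the permutations preserving $U$, and mix the result with $\bar x$, for which the left side exceeds one. This gives an accepted $f^*\in\mathcal A$ that is invariant under these permutations and has $f^*(U:V-U)=\gamma$.

Only one invariant member of $\mathcal A$ has this value, since the degree equations determine the demands inside $U$ and inside $V-U$. Hence $f^*$ is a mixture of $z^U$ and $\bar x$, and so it is routed. But $V-U$ is odd, and for large $n$

$$b(f^*,V-U)=\gamma+(m-1)\beta<1,$$

because $(m-1)\beta\to1-2\gamma$. A test cannot accept $f^*$, which proves (3.1).

Let $Q$ be the set of solutions $(f,y)$ with $f\in\mathcal A$. By Farkas' lemma, for each $U$ there are nonnegative multipliers such that

$$f(U:V-U)-\gamma=\lambda_0(U)+\sum_{i=1}^s\lambda_i(U)y_i\qquad\text{on }Q.\tag{3.2}$$

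The admissible multiplier vectors form a closed convex set. Choose its unique shortest member.

Consider the group of pairs $(\pi,\pi')$ of permutations, of the relays and of the coordinates of $y$, that preserve $Q$. Uniqueness shows that $\lambda_0$ is constant and that $\lambda_{\pi'(i)}(\pi U)=\lambda_i(U)$. The stabilizer of $i$ has index at most $s$, so $\lambda_i$ is invariant under a subgroup of $S_n$ of index at most $s$.

For $n>8$ and $t\le n/4$, a subgroup of index less than $\binom nt$ contains all even permutations that fix pointwise some set of fewer than $t$ points [3, Theorem 5.2B]. Therefore $\lambda_i(U)$ depends only on the intersection of $U$ with such a set. Substituting a solution $(x,y)$ into (3.2) proves the lemma.

### B. Conjunctions on Two Cycles

Put

$$\ell=\lfloor25/\gamma\rfloor+1,\qquad \theta=1/\ell,\qquad q=\lfloor m/(\ell+1)\rfloor,\qquad t=\lfloor q/16\rfloor.$$

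For large $n$ we have $t\ge(1-1/\kappa)n/2000$ and $t\ge2$. Since $\binom nt\ge2^t$, Proposition 1 follows from Lemma 1 and the next lemma.

*Lemma 2:* On the sets of $m+1$ relays, $x(U:V-U)-\gamma$ is not a nonnegative combination of $t$-conjunctions.

The node set of one cycle has cut value zero and is just one node too small. We will supply the missing node by formally adding a fraction $\theta$ of an arc of $\ell$ nodes. The use of fractional counts is familiar from [18] and [8].

*Proof:* Suppose that there is such a representation. The difference between its two sides is a multilinear polynomial $\Delta$ of degree at most $t$ in the indicator variables $u_v$ of $U$. We claim that

$$\Delta=\Bigl(\sum_vu_v-m-1\Bigr)\Delta'\qquad\text{on }\{0,1\}^V,\tag{3.3}$$

where $\Delta'$ has degree less than $t$.

To see this, write $u_S=\prod_{v\in S}u_v$. Then

$$\Bigl(\sum_vu_v-m-1\Bigr)u_S=(|S|-m-1)u_S+\sum_{v\notin S}u_{S\cup\{v\}}.$$

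By subtracting multiples of these expressions with $|S|<t$, we can make $\Delta$ homogeneous of degree $t$. The result still vanishes on all $(m+1)$-sets. The inclusion matrix of $t$-sets in $(m+1)$-sets has rank $\binom nt$ when $t\le m+1\le n-t$ [7]. Hence the result is zero, which proves (3.3).

On each cycle choose $q$ disjoint, nonadjacent arcs of $\ell$ nodes. Starting with the node set of the first cycle, add $P$ random arcs of the second cycle and remove $R$ random arcs of the first. The resulting set $U$ satisfies

$$|U|-m-1=\ell(P-R-\theta),\qquad x(U:V-U)=(1-\beta)(P+R).$$

Write $(P)_a=P(P-1)\cdots(P-a+1)$. The expected value of a $t$-conjunction is a nonnegative multiple of

$$(P)_a\,(q-P)_{a_2}\,(R)_{a_3}\,(q-R)_{a_4},\qquad a+a_2+a_3+a_4\le t.\tag{3.4}$$

Taking expectations in (3.3) gives an identity between polynomials of degree at most $t$, valid for all integers $0\le P,R\le q$. It is therefore valid for all real $P$ and $R$. Setting $P=R+\theta$, we find that

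$$(1-\beta)(2R+\theta)-\gamma\tag{3.5}$$

is a nonnegative combination of the functions $\phi(R)$ obtained from (3.4) by this substitution.

Give weight one to $R=0$, and weight $2\theta2^{-a}$ to $R=4a$ for $2\le a\le t$. The weights sum to at most two. Since $\theta<\gamma/25$, the weighted sum of (3.5) is at most

$$\theta-\gamma+16\theta\sum_{a\ge2}a2^{-a}=25\theta-\gamma<0.$$

We obtain a contradiction by showing that each $\phi$ has a nonnegative weighted sum.

At an integer $R\in[0,4t]$, the only factor of $\phi$ that can be negative is $(R+\theta)_a$, and this requires $R\le a-2$. For such an $R$, compare $\phi(R)$ with $\phi(4a)$. We have

$$|(R+\theta)_a|\le\theta\,(R+1)!\,(a-1-R)!\le\theta\,a!,\qquad (4a+\theta)_a\ge4^a a!,$$

and $(4a)_{a_3}\ge(R)_{a_3}\geq 0$. Each of the at most $t$ remaining linear factors is at least $q/2$ at $R$, and it decreases by at most $4a$. Their product therefore retains at least the fraction

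$$(1-8a/q)^t\ge4^{-8at/q}\ge2^{-a}$$

of its value. Thus $|\phi(R)|\le\theta2^{-a}\phi(4a)$. The negative terms of the weighted sum total at most $2\theta2^{-a}\phi(4a)$ in magnitude, and this is exactly the term at $R=4a$. This completes the proof of Lemma 2 and of Proposition 1.

### C. Arbitrary Programs

*Proposition 2:* There is an absolute constant $c>0$ for which the following bounds hold, both for tests and for programs accepting exactly the capacity region.

a) If $\kappa$ is sufficiently large, and $n$ is even and sufficiently large in terms of $\kappa$, then $H(n,\kappa)$ requires size at least $n^{c\kappa}$.

b) For large even $k$, the complete network on $k$ nodes, with unit rates and all sessions present, requires size at least $2^{ck}$.

*Proof:* a) Let $x\ge0$ be a vector on the links between relays, with every degree equal to $\kappa/(\kappa+1)$. For each such link $e$, give demand $x_e$ to one session between the corresponding terminals.

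Direct routing already keeps each relay busy all the time, so no routing with transit traffic is feasible. By (2.2), direct routing is feasible exactly when $x$ is in the matching polytope. Adding equations and the inequalities $x\ge0$ to either kind of program therefore yields a program for the set $\Sigma$ of all such $x$ in the matching polytope.

Project $\Sigma$ onto the links inside a set of $n/2$ relays, and let $\boldsymbol M$ be the matching polytope on that set. Every matching there extends to a perfect matching of all the relays without using further links inside the set. The projection thus lies between $(1+1/\kappa)^{-1}\boldsymbol M$ and $\boldsymbol M$.

Sinha [17, Theorem 1.2] proved that, for the complete graph on $p$ nodes and $2/p\le\epsilon\le1$, every polytope between $\boldsymbol M$ and $(1+\epsilon)\boldsymbol M$ requires size at least $\binom p{c_0/\epsilon}$. Here $c_0>0$ is absolute. Take $p=n/2$ and $\epsilon=1/\kappa$.

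b) The same argument, with all degrees equal to one, yields a program for the perfect matching polytope on $k$ nodes. This requires size $2^{\Omega(k)}$ [14].

## IV. An Asymmetric Program

### A. Reduction to a Statement About Cuts

*Proposition 3:* There are an absolute constant $c$ and a function $A$ with the following property. Every network with rates in $[1,\kappa]$ and a set of $k$ gateways has

a) a test, and

b) a program accepting exactly its capacity region,

each of size at most $A(\kappa)2^k|N|^{c\kappa}$.

*Remark:* Hashing was used to build asymmetric programs by Kaibel *et al.* [10]. Our viewpoint is that of Faenza *et al.* [5], who identify programs with protocols that compute slacks in expectation.

Routing enters the proof only through the following lemma.

*Lemma 3:* If $f$ is routed and $d(f,v)\le1$ for all $v$, then $b(f,U)\ge1/(2\kappa)$ for every nonempty $U\subseteq V-\Gamma$.

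*Proof:* Choose $v\in U$, and let $\rho$ be the total traffic on routes visiting $v$. Then $d(f,v)\le2\rho$. Each of these routes has an end outside $U$, so $f(U:N-U)\ge\rho/\kappa$. By (2.1),

$$b(f,U)\ge \frac{d(f,v)}{2\kappa}+1-d(f,v)\ge\frac1{2\kappa}.$$

This proves the lemma.

Put $j=\lceil32\kappa\rceil$. We may assume that $n$ is large in terms of $\kappa$, since otherwise (2.2) is small enough. We will find a family $\mathcal F$ of $2^kn^{O(j)}$ nonnegative functions on the odd subsets of $V$ with the following property:

$(*)$ For every routed $f$ with $\tau(f)\le1$, the function $b(f,\cdot)-1$ is a nonnegative combination of members of $\mathcal F$.

Given $\mathcal F$, impose $f\ge0$, $y\ge0$, the degree constraints, and

$$b(f,U)-1=\sum_{\chi\in\mathcal F}y_\chi\,\chi(U)\qquad\text{for all odd }U\subseteq V.\tag{4.1}$$

At most $|E|+|\mathcal F|$ of these equations are independent, and the rest can be discarded. Every accepted vector satisfies (2.2), so $(*)$ proves part a).

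For part b), add flow variables and conservation equations for each session. Deleting a flow cycle only decreases $f$, so the accepted session demands are exactly those in the capacity region.

It remains to prove $(*)$. By Lemma 3, only a short list of sets can have a small value of $b(f,U)$. Hashing will handle the sets on this list. For other sets we will exhibit many crossings of a spanning tree. The main difficulty is that every estimate, including each bound on a probability of error, must be expressed as a nonnegative combination from a small family.

### B. Basic Sets and Questions

Identify $V$ with $\{0,\dots,n-1\}$, and write $\oplus$ for symmetric difference. Logarithms are to base two. Put

$$\lambda=\lceil\log n\rceil,\qquad T=3\lambda^2,\qquad g=\Bigl\lceil\frac{2\log n}{\log\lambda}\Bigr\rceil,\qquad \epsilon=\frac1{3(T+1)}.$$

We take $n$ so large that $jg\le\log n$. The following objects are fixed independently of $f$.

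*Chains:* A chain $\varnothing=V_0\subseteq\dots\subseteq V_T=V$ is *good* for a linear order of $V$ if, for each $i\geq 1$, any $g$ consecutive nodes of $V_i$ include a node of $V_{i-1}$.

Form $V_{i-1}$ from $V_i$ by deleting each node independently with probability $1/\lambda$. For a given order, this fails to produce a good chain with probability at most $ne^{-3\lambda}+nT\lambda^{-g}\le1/2$. Since $n!\,2^{-n^2}<1$, we can fix at most $n^2$ chains such that every order has a good one. Their members are called *levels*.

*Hashes:* Let $K$ be a field of characteristic two with $n^3<|K|\le2n^3$. For $\rho\in K$, put $h_\rho(Y)=\sum_{v\in Y}\rho^v$. Two distinct sets have equal hashes for less than a fraction $n^{-2}$ of the values of $\rho$. By the union bound, any list of at most $n^t$ sets is separated by some $t$ hashes.

*Fingerprints:* Put $B=\lceil\sqrt\lambda\,\rceil$ and $D=\lceil\log n/\log B\rceil$. Let $K'$ be a field of characteristic two with $BD/\epsilon\le|K'|<2BD/\epsilon$. Both $|K'|^D$ and $|K'|^B$ are $n^{O(1)}$. Writing $v_1,\dots,v_D$ for the base $B$ digits of $v$, define

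$$G_Y(X_1,\dots,X_D)=\sum_{v\in Y}X_1^{v_1}\cdots X_D^{v_D}.$$

The *fingerprint* of $Y$ at $\xi\in(K')^D$ is $G_Y(\xi)$.

Given $\xi$ and a node $v$, let $p_a$ be the coefficient of $X_{a+1}^{v_{a+1}}\cdots X_D^{v_D}$ after the substitutions $X_1=\xi_1,\dots,X_a=\xi_a$. Let $q_a(X_a)$ be the same coefficient when $X_a$ is left unsubstituted. Then $p_0$ indicates whether $v\in Y$, and $p_D$ is the fingerprint. Also, $p_{a-1}$ is a coefficient of $q_a$, and $p_a=q_a(\xi_a)$.

*Parity sets:* Let $A$ be a level, and let $\ell$ be a linear functional over $GF(2)$ on the appropriate field. The sets

$$\{v\in A:\ell(\rho^v)=1\}\qquad\text{and}\qquad\{v\in A:\ell(G_{\{v\}}(\xi))=1\}$$

are *parity sets*. So are these sets with one node removed, all singletons, and $V$.

A *basic set* consists of all $U\subseteq V$ for which one of the following has a prescribed value:

1) a hash or a fingerprint of $U\cap A$, where $A$ is a level;

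2) the vector $(p_0,\dots,p_D)$, or one polynomial $q_a$, computed from $U\cap A$ for given $A$, $\xi$ and $v$;

3) the vector of parities of $|U\cap S\cap I|$, where $S$ is a given parity set and $I$ ranges over the $\lambda+1$ dyadic subintervals of $[0,2^\lambda)$ containing a given node.

There are $n^{O(1)}$ basic sets. Type 3 includes membership of a single node. All these quantities are additive under $\oplus$, so information about $U$ is equivalent to information about $U\oplus W$ for any fixed $W$.

Let $\mathcal R$ be a collection of subsets of $V$. A *question* partitions $\mathcal R$ into intersections with basic sets. The parts produced by a sequence of adaptively chosen questions are *cells*.

Write $\phi\preceq_t\psi$ on $\mathcal R$ if $\psi-\phi$ agrees on $\mathcal R$ with a nonnegative combination of indicators of intersections of at most $t$ basic sets. Three rules follow from the definition.

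- Relations can be added with nonnegative weights.
- Multiplying a relation by a function $\chi\succeq_{t'}0$ increases its index by $t'$.
- A relation that holds with index $t$ on every cell produced by $t'$ questions holds on $\mathcal R$ with index $t+t'$.

We omit the index when it is $O(j)$.

Now let $Y=U\oplus W_0$, where $W_0$ is fixed. A *guess* at level $A$ is a set $W\subseteq A$, regarded as a possible value of $Y\cap A$. It is *refuted* on a cell if, for some parity set $S\subseteq A$, the number $|(Y\oplus W)\cap S|$ is odd throughout the cell. A *witness* against $W$ is a node of $A$ that belongs to $Y\oplus W$ throughout the cell.

A witness refutes the guess. Conversely, one question of type 3 turns a refutation by $S$ into a witness in $S$. Indeed, exactly one node has odd parity in all of its dyadic intervals. This is the familiar binary search for parity in the communication games of Karchmer and Wigderson [11].

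A guess is also refuted when a known hash or fingerprint of $Y\cap A$ differs from its own. Consequently, *$t$ questions refute all but at most one member of any list of at most $n^t$ guesses.*

The next lemma expresses the standard bound on the zeros of a polynomial [16] as a relation of the required kind.

*Lemma 4:* Let $W$ be a guess at level $A$. Let $\zeta(U)$ be the fraction of points $\xi$ at which $Y\cap A$ and $W$ have equal fingerprints. On a cell with a witness against $W$, we have $\zeta\preceq_1\epsilon$.

*Proof:* Compute $p_a$ and $q_a$ for $(Y\cap A)\oplus W$, using the witness as $v$. Then $p_0=1$. Let $e_a$ indicate that $p_{a-1}\ne0$ and $p_a=0$. For each $\xi$, the difference $\sum_ae_a-\mathbf 1[p_D=0]$ is a nonnegative function of $(p_0,\dots,p_D)$. Hence

$$\mathbf 1[p_D=0]\preceq_1\sum_{a=1}^De_a.$$

For fixed $\xi_1,\dots,\xi_{a-1}$, the average of $e_a$ over $\xi_a$ is a function of $q_a$. It is at most $B/|K'|$, since a nonzero $q_a$ has fewer than $B$ roots. This bound therefore also holds in the sense of $\preceq_1$. Averaging over $\xi$ gives $\zeta\preceq_1DB/|K'|\le\epsilon$.

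### C. Certifying Many Changes of Membership

Fix a linear order on $V$ and a good chain for it. In this subsection, comparisons of nodes refer to this order.

A guess at level $V_i$ is *simple* if its membership changes fewer than $j$ times along $V_i$. There are at most $n^j$ simple guesses at each level. The restriction of a simple guess to a lower level is simple.

A cell is *certified* if there are nodes

$$u_1<v_1\le u_2<v_2\le\dots\le u_j<v_j\tag{4.2}$$

whose memberships in $Y$ are constant on the cell, with exactly one node of each pair $u_a,v_a$ in $Y$.

*Lemma 5:* Suppose that all simple guesses at level $V_i$ are refuted on $\mathcal R$, and let $W$ be a guess at level $V_{i-1}$. Then $O(j)$ questions split $\mathcal R$ into cells, each of which is certified or has a witness against $W$.

*Proof:* Cut $V_i$ immediately before each node of $V_{i-1}$. The resulting *segments* have at most $g$ nodes. Each begins with a *leader* in $V_{i-1}$, except possibly for one initial segment. Let $\widehat W$ be the union of the segments whose leaders lie in $W$.

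Let $\mathcal L$ be the list of subsets of $V_i$ that differ from $\widehat W$ in at most $j$ segments. Then $|\mathcal L|\le n^j2^{jg}\le n^{j+1}$. After $j+1$ questions, at most one member of $\mathcal L$ is unrefuted. Such a member is not simple, so it alternates on some $j+1$ nodes. Asking about these nodes either certifies the cell or refutes the member. We may therefore assume that all of $\mathcal L$ is refuted.

We now mark segments, one in each round, until $j$ are marked. At the start of a round, let $Z$ be the union of the marked segments and the leaderless segment. Thus $|Z|\le jg\le\log n$.

*Step 1:* Ask for $h_\rho(Y\cap V_i)$, where $h_\rho$ separates the subsets of $Z$. The elements $\rho^z$ for $z\in Z$ are linearly independent over $GF(2)$. Hence, for each $z\in Z$, there is a parity set $S_z\subseteq V_i$ such that $S_z\cap Z=\{z\}$ and the parity of $|Y\cap S_z|$ is now known. Let $W'$ be the guess that agrees with $\widehat W$ outside $Z$ and makes every $|(Y\oplus W')\cap S_z|$ even.

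*Step 2:* Since $W'\in\mathcal L$, one question gives a witness $v$ against it. If $v\in Z$, then $S_v-\{v\}$ refutes $W'$, and one more question gives a witness outside $Z$. In either case we obtain a node $v\in V_i-Z$ that lies in $Y\oplus\widehat W$.

*Step 3:* Ask about the leader $u$ of the segment containing $v$. If $u$ is a witness against $W$, stop. Otherwise exactly one of $u,v$ is in $Y$, because $\widehat W$ is constant on the segment. Mark the segment.

Each round uses at most four questions, and $j$ marked segments certify the cell. This proves the lemma.

*Lemma 6:* Suppose that all simple guesses at level $V_T=V$ are refuted on $\mathcal R$. Then there is a nonnegative combination $\omega$ of indicators of certified cells, each obtained by $O(j)$ questions, such that

$$2/3\preceq\omega\preceq4/3\qquad\text{on }\mathcal R.$$

*Proof:* For each $i$, fix $j$ hashes that separate the simple guesses at level $V_i$. *Trial $i$* asks for these hashes of $Y\cap V_i$ and rejects if no simple guess matches. Otherwise it asks for the fingerprint at a random point, and accepts exactly when this also matches.

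Let $\zeta_i(U)$ be the probability of acceptance. Then $0\preceq\zeta_i\preceq1$ and $\zeta_0=1$. After a rejection, all simple guesses at level $V_i$ are refuted.

Call a cell *bad for $i$* if these $j$ hashes are known on it, and either no simple guess matches or there is a witness against the matching guess. By Lemma 4, $\zeta_i\preceq_1\epsilon$ on such a cell. Thus, if $\phi(U)$ is the probability that a randomized sequence of $O(j)$ questions ends in designated cells that are bad for $i$, then

$$0\preceq\phi\zeta_i\preceq\epsilon\phi\preceq\epsilon.\tag{4.3}$$

We apply (4.3) in three ways.

First, ask for the hashes at level $V_T$ and obtain a witness against any matching simple guess. Every resulting cell is bad for $T$, so $\zeta_T\preceq\epsilon$.

Second, run trial $i-1$. If it rejects, ask for the hashes at level $V_i$. The restriction of a matching simple guess to $V_{i-1}$ has been refuted, so one more question makes the cell bad for $i$. Hence $0\preceq(1-\zeta_{i-1})\zeta_i\preceq\epsilon$.

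Third, run trial $i$. If it rejects, ask for the hashes at level $V_{i-1}$ and apply Lemma 5 to any matching simple guess. This gives $1-\zeta_i=\psi_i+\phi_i$, where $\psi_i$ is the probability of the certified outcomes and $\phi_i$ is that of the remaining ones. The latter are bad for $i-1$, so $0\preceq\phi_i\zeta_{i-1}\preceq\epsilon$.

Put $\omega=\sum_{i=1}^T\psi_i\zeta_{i-1}$. This has the required form, since a part of a certified cell is certified. Summing the identity

$$\zeta_{i-1}-\zeta_i=\zeta_{i-1}(1-\zeta_i)-(1-\zeta_{i-1})\zeta_i$$

over $i$ gives

$$\omega=1-\zeta_T-\sum_{i=1}^T\phi_i\zeta_{i-1}+\sum_{i=1}^T(1-\zeta_{i-1})\zeta_i.$$

Therefore $1-(T+1)\epsilon\preceq\omega\preceq1+T\epsilon$, which proves the lemma.

### D. Completion of the Proof

Let $f$ be routed, with $\tau(f)\le1$. Form a graph on $V\cup\{o\}$, where $o$ is a new node. Give each link between relays the weight $x_e=f_e$. Join each relay to $o$ by a link whose weight brings the total at that relay to one. If $\delta U$ denotes the set of links leaving $U\subseteq V$, then $x(\delta U)=b(f,U)$.

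Fix $\Gamma_0\subseteq\Gamma$, and consider the odd sets $U$ with $U\cap\Gamma=\Gamma_0$. It suffices to prove that on this collection

$$x(\delta U)\succeq1.\tag{4.4}$$

We can then take $\mathcal F$ to consist of the indicators of intersections of $O(j)$ basic sets, multiplied by the $2^k$ indicators that specify $U\cap\Gamma$.

Contract $\Gamma\cup\{o\}$ to a single root. By Lemma 3, every cut of the contracted graph has weight at least $1/(2\kappa)$. By the theorem of Tutte and Nash-Williams [15, Ch. 51], a graph whose cuts all have weight at least $\alpha$ has a fractional packing of spanning trees of total weight $\alpha/2$. Hence

$$x\ge\frac1{4\kappa}\sum_F\mu_FI(F),\tag{4.5}$$

where $I(F)$ is the indicator vector of the tree $F$ and $\mu$ is a probability distribution. By Carathéodory's theorem, at most $n^2$ trees are needed. The use of tree packings to list small cuts follows Karger [12].

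Consider one tree $F$. Before contraction it is a forest, and each component contains one node of $\Gamma\cup\{o\}$. Let $W_F$ be the union of the components that meet $\Gamma_0$, and put $Y=U\oplus W_F$. Then $Y$ avoids the root, and $F\cap\delta Y=F\cap\delta U$.

Take a closed walk from the root that traverses each link of $F$ twice. Order $V$ by first visit, with $\Gamma$ first. Let $w(U)=2|F\cap\delta U|$ be the number of steps of the walk that enter or leave $Y$.

On a certified cell we have $w\succeq_2j$. Indeed, the pairs in (4.2) determine portions of the walk with no step in common. In each portion, the number of crossings is one plus twice the number of crossings against the net direction. The indicator of a crossing at a given step in a given direction involves only two nodes.

If all simple guesses for $Y$ at level $V$ are refuted on a cell, Lemma 6 now gives

$$\tfrac43w-\tfrac23j=\omega(w-j)+\bigl(\tfrac43-\omega\bigr)w+j\bigl(\omega-\tfrac23\bigr)\succeq0.$$

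Thus $|F\cap\delta U|\succeq j/4$ on that cell.

Let $\mathcal L^*$ consist of the sets $W\oplus W_F$, where $F$ is one of the trees and $W$ is simple in the order belonging to $F$. This is a list of at most $n^{j+2}$ guesses for $U$. By (4.5),

$$x(\delta U)\succeq\frac j{16\kappa}\ge2\qquad\text{on any cell where all of }\mathcal L^*\text{ is refuted.}\tag{4.6}$$

Ask $j+2$ questions that leave at most one member of $\mathcal L^*$ unrefuted. If none is left, (4.4) holds on the cell by (4.6).

Otherwise let $U'$ be the remaining member. It is odd, since the parity set $V$ refutes every even guess. Hence $x(\delta U')\ge1$. Put $\pi_e=x_e/x(\delta U')$ for $e\in\delta U'$, and $\pi_e=0$ elsewhere. Then $\pi$ is a probability vector and $\pi\le x$. Define

$$\eta(U)=\sum_e\pi_e\mathbf 1[e\notin\delta U]=1-\pi(\delta U).$$

Direct expansion shows that

$$x(\delta U)-1=\pi(\delta U)\cdot(x-\pi)(\delta U)+\eta^2+\eta\cdot\bigl(x(\delta U)-2\bigr).\tag{4.7}$$

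The first two terms are $\succeq_40$. For the third, take $e\in\delta U'$ and ask about its ends. Whenever $e\notin\delta U$, one of these ends is a witness against $U'$. All of $\mathcal L^*$ is then refuted, so (4.6) gives

$$\mathbf 1[e\notin\delta U]\bigl(x(\delta U)-2\bigr)\succeq0.$$

Summing with the weights $\pi_e$ shows that the third term of (4.7) is $\succeq0$. Hence (4.4) holds on every cell, and so on the whole collection. This establishes $(*)$ and completes the proof of Proposition 3.

## V. Variations

### A. The Well-Connected Part of the Matching Polytope

For the complete graph on $n$ nodes and a fixed $\alpha\in(0,1/2]$, let

$$\boldsymbol M_\alpha=\{f\in\boldsymbol M:\ b(f,U)\ge\alpha\text{ for every nonempty }U\},$$

where $\boldsymbol M$ is the matching polytope. Section IV applies with $\Gamma=\varnothing$ and $\kappa=1/(2\alpha)$. It gives a program that accepts all of $\boldsymbol M_\alpha$ and nothing outside $\boldsymbol M$. The conditions $b(f,U)\ge\alpha$ can be added by requiring a flow of value $\alpha$ from each node to $o$. Thus $\boldsymbol M_\alpha$ has a program of size $n^{O(1/\alpha)}$.

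Since $(1-\alpha)\boldsymbol M\subseteq\boldsymbol M_\alpha\subseteq\boldsymbol M$, Sinha's theorem shows that the exponent has the right order as $\alpha\to0$. In particular, the exponential bound of [14] disappears once every even set has $b(f,U)$ bounded away from zero.

### B. Limits of the Results

Proposition 1 concerns programs that judge every routing correctly, as the degree constraints do in [9, Proposition 3]. We have not proved a symmetric lower bound for programs that describe only the capacity region. Propositions 2 and 3 cover both kinds of program.

The bounds concern size and not running time. The scheduling problems themselves are solvable in polynomial time [9]. The constants in Proposition 3 are large, and the program is not offered as a practical method. It would be useful to know whether networks with equal rates and a few gateways admit exact programs whose size is a polynomial of low degree.

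## References

[1] A. Atserias, A. Dawar, and J. Ochremiak, "On the power of symmetric linear programs," arXiv:1901.07825, 2019.

[2] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations," *J. ACM*, vol. 63, 2016.

[3] J. D. Dixon and B. Mortimer, *Permutation Groups*. New York: Springer, 1996.

[4] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 125–130, 1965.

[5] Y. Faenza, S. Fiorini, R. Grappe, and H. R. Tiwary, "Extended formulations, nonnegative factorizations, and randomized communication protocols," *Math. Programming*, vol. 153, pp. 75–94, 2015.

[6] A. M. H. Gerards, "Compact systems for T-join and perfect matching polyhedra of graphs with bounded genus," *Oper. Res. Lett.*, vol. 10, pp. 377–382, 1991.

[7] D. H. Gottlieb, "A certain class of incidence matrices," *Proc. Amer. Math. Soc.*, vol. 17, pp. 1233–1237, 1966.

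[8] D. Grigoriev, "Complexity of Positivstellensatz proofs for the knapsack," *Comput. Complexity*, vol. 10, pp. 139–154, 2001.

[9] B. Hajek and G. Sasaki, "Link scheduling in polynomial time," *IEEE Trans. Inform. Theory*, vol. 34, pp. 910–917, 1988.

[10] V. Kaibel, K. Pashkovich, and D. O. Theis, "Symmetry matters for sizes of extended formulations," *SIAM J. Discrete Math.*, vol. 26, pp. 1361–1382, 2012.

[11] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," *SIAM J. Discrete Math.*, vol. 3, pp. 255–265, 1990.

[12] D. R. Karger, "Minimum cuts in near-linear time," *J. ACM*, vol. 47, pp. 46–76, 2000.

[13] M. Kodialam and T. Nandagopal, "Characterizing achievable rates in multi-hop wireless networks: The joint routing and scheduling problem," in *Proc. ACM MobiCom*, 2003.

[14] T. Rothvoss, "The matching polytope has exponential extension complexity," *J. ACM*, vol. 64, 2017.

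[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Berlin: Springer, 2003.

[16] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, pp. 701–717, 1980.

[17] M. Sinha, "Lower bounds for approximating the matching polytope," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2018; arXiv:1711.10145.

[18] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, pp. 441–466, 1991.
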